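\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\st}{\mathfrak s}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\setlist[itemize]{leftmargin=*,itemsep=0pt,topsep=0pt}

\title{Posterior Imitation for Partially-Observed Reward States:\\ Regret without Burn-In or Eluder Dimension}
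\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning with partially observed reward-states (PORRL), observed states follow an unknown Markov kernel, while rewards depend on the whole history through a hidden internal state. Kausik, Mutti, Pacchiano and Tewari prove regret $\tO((pS\sqrt{HA}+\sum_h\sqrt{d_{E,h}d_{C,h}})\sqrt T)$, where $d_{E,h}$ and $d_{C,h}$ are eluder and covering dimensions. We improve both terms, to $\tO((p\sqrt{SA\min\{S,H\}}+\sum_h\sqrt{\st_hd_{C,h}})\sqrt T)$. The bound holds with high probability for every $T$ and has no burn-in term. Under mild conditions on $S$, $H$ and $p$, its first term is minimax optimal up to logarithms at every $T$. In the second term, $\st_h\le d_{E,h}$ is a one-sided star number, and we prove a lower bound in terms of it for every reward class. A history-aware version gives polynomial regret for unknown reward machines whose eluder dimension is exponential. Our main tool is posterior imitation, which learns one optimal trajectory rather than the transition model. We also extend the bound, in expectation, to dueling feedback. The guarantees are statistical, and we do not claim computational efficiency.
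\end{abstract}

\section{Introduction}

A person who rates an agent is influenced by everything the agent has done so far. \citet{kausik} model this by PORRL. The agent moves through a tabular MDP with $S$ states, $A$ actions and horizon $H$. At $p$ of the steps, it receives noisy feedback on a reward that depends on the person's unobserved internal state. Their main theorem bounds the regret of the optimistic algorithm POR-UCRL over $T$ episodes by
\begin{equation}\label{eq:old}
\tO\Big(\Big(pS\sqrt{HA}+\sum\nolimits_{h\in\cH_p}\sqrt{d_{E,h}\,d_{C,h}}\Big)\sqrt T\Big).
\end{equation}

The first term pays for estimating each row of the kernel in $\ell_1$. This takes about $S^2A$ samples before it says anything. The usual variance-aware refinements of optimism retain such a cost as an additive burn-in term. The second term pays for ruling out optimistic reward functions one at a time, separately at each step. It can be exponential in $H$ even when the internal state is decided by a threshold or a small automaton. This leads to the question we study:
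\begin{center}
\emph{What do unknown transitions cost in PORRL at a given sample size,\\ and how much of the eluder dimension does a learner have to pay?}
\end{center}

\textbf{Contributions:}
\begin{itemize}
\item \textbf{The optimal transition term at every $T$:} In Section~\ref{sec:main}, we reduce the first term of \eqref{eq:old} by a factor $\sqrt{\max\{S,H\}}$, for arbitrary unknown history-dependent rewards and with no burn-in.
\item \textbf{Removing the eluder dimension:} The same theorem replaces $d_{E,h}$ by a star number. In Section~\ref{sec:examples}, we show exponential gains over \eqref{eq:old} and over the actual regret of POR-UCRL.
\item \textbf{Lower bounds:} In Section~\ref{sec:lower}, we match the transition term at every $T$, and show that a large star in any reward class can force large regret.
\item \textbf{Dueling feedback:} In Section~\ref{sec:duel}, we obtain the corresponding bound on expected dueling regret.
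\end{itemize}

\subsection{Related Work}

\textbf{History-dependent rewards.} Trajectory-level feedback is studied by \citet{chatterji} and \citet{wang}, whose reward models are covered by \citet{kausik}. For a \emph{known} reward machine with $Q$ states and $p=H$, \citet{lin} obtain regret of order $\iota H\sqrt{SAT}+\iota^2H^2S^2A^{3/2}$, where $\iota$ is logarithmic in $Q$. For arbitrary history-dependent rewards, $\iota$ is of order $H$.

\textbf{Burn-in under Markovian rewards.} \citet{zhang} remove the burn-in for time-inhomogeneous MDPs. The recent bounds with optimal leading terms for horizon-free learning \citep{zhou} and adversarial losses \citep{li} have polynomial burn-in terms. Applying any of these directly to PORRL requires histories as states, and there are exponentially many histories.

\textbf{Information and posterior sampling.} We follow \citet{russo16} in charging regret to information about a target, and \citet{bubeck} and \citet{lattimore} in passing from Bayesian to worst-case regret by duality. Posterior sampling for MDPs is analyzed by \citet{osband} and \citet{lu}. \citet{tarbouriech} derive a Markov policy from the posterior probability that an optimal policy visits each state-action pair. Posterior imitation is a trajectory-level analogue of that policy. To our knowledge, its analysis in Lemma~\ref{lem:imitate} is new.

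\textbf{Star numbers.} The eluder dimension is due to \citet{russo13} and the star number to \citet{hanneke}. \citet{foster20} define a scale-sensitive star number and show that it can be far smaller than the eluder dimension. \citet[Theorem 6.1]{foster21} bound the decision-estimation coefficient of a bandit class in terms of its \emph{square}. Definition~\ref{def:star} adapts their notion, and our decoupling bound is linear in it. This is needed to dominate \eqref{eq:old} for every class.

\section{Defining the Problem and Its Complexity}

\subsection{PORRL with Cardinal Feedback}

An episode starts in a fixed state $s_1$ and produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, with prefixes $\tau[h]=(s_1,a_1,\dots,s_h,a_h)$. A policy $\pi$ draws $a_h$ given $(\tau[h-1],s_h)$, and then $s_{h+1}\sim P_{s_ha_h}$ for an unknown kernel $P$. We write $P^\pi$ for the law of $\tau$.

Rewards occur at a set $\cH_p\subseteq[H]$ of $p$ steps. The reward at step $h$ is $r_h(s_h,u_h,a_h)$, where the internal state $u_h$ is an unknown deterministic function of the history. It is therefore a function $f_h(\tau[h])$, which we abbreviate to $f_h(\tau)$. Every function of $\tau[h]$ can arise in this way. We work in the realizable setting of \citet[Assumption 1]{kausik}.

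\begin{assumption}\label{as}
The tuple $f=(f_h)_{h\in\cH_p}$ belongs to a known class $\cF$ of tuples bounded by $B$ in absolute value. Given the trajectory and the past, the feedback bits $o_h\in\{0,1\}$ are independent with means $\sigma_h(f_h(\tau))$. The link $\sigma_h$ is $\kappa_1$-Lipschitz and its inverse is $\kappa_2$-Lipschitz.
\end{assumption}

Like the least-squares step of POR-UCRL, our algorithms use the links. We do not need $\cF$ to be the product of its coordinate classes $\cF_h$. For a model $M=(P,f)$ and a policy class $\Pi$, let
\[
V(M,\pi)=\E_{\tau\sim P^\pi}\sum_{h\in\cH_p}f_h(\tau),\qquad
\reg(T)=\sum_{t=1}^T\Big(\sup_{\pi\in\Pi}V(M,\pi)-V(M,\pi_t)\Big).
\]
As in \eqref{eq:old}, we treat $B,\kappa_1,\kappa_2$ as constants. The symbol $\lesssim$ hides factors that depend only on them, and $\tO$ also hides polylogarithmic factors in $S,A,H,T,1/\delta$. All dimensions are rounded up to at least $1$.

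\subsection{A History-Aware Star Number}

Feedback at one step can expose an error at another. For each $h\in\cH_p$, choose any set of \emph{witness steps} $J_h\subseteq\cH_p$ containing $h$, and put
\[
\Delta_h(f,f';\tau)=\max_{l\in J_h}|f_l(\tau)-f'_l(\tau)|.
\]

\begin{definition}\label{def:star}
A \emph{star} of size $n$ and scale $\eps$ at step $h$ consists of $f^0,\dots,f^n\in\cF$ and trajectories $\tau_1,\dots,\tau_n$ such that, for every $i\in[n]$,
\[
\eps<f^i_h(\tau_i)-f^0_h(\tau_i)\le2\eps,\qquad \sum_{j\ne i}\Delta_h(f^i,f^0;\tau_j)^2\le\eps^2.
\]
Let $\st_h$ be the largest size of a star of scale at least $B/T$. Let $d_h$ be the logarithm of the covering number of $\cF$ at radius $1/T$ in the pseudometric $\max_\tau\Delta_h(\cdot,\cdot;\tau)$.
\end{definition}

\begin{remark}\label{rem:dom}
For $J_h=\{h\}$, $d_h$ is the covering dimension $d_{C,h}$ in \eqref{eq:old}, and $\st_h\le d_{E,h}=\dim_E(\cF_h,B/T)$. Indeed, an eluder sequence needs only the lower bound in the first condition and the sum over $j<i$ in the second.
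\end{remark}

\section{Posterior Algorithms for Cardinal PORRL}

\subsection{Improving over Optimism with Posterior Imitation}\label{sec:main}

Suppose first that $M$ is drawn from a prior, and let $\pi^M$ be an optimal policy for $M$. Draw one \emph{ghost trajectory} $Z\sim P^{\pi^M}$, which the learner never sees. Let $\mu_t$ be its posterior law before episode $t$. We use two rules.
\begin{itemize}
\item \textbf{POR-PI (posterior imitation):} At history $(\tau[h-1],s_h)$, draw $a_h$ from the conditional distribution $\mu_t(a_h\mid\tau[h-1],s_h)$. Act uniformly if this history has $\mu_t$-probability zero.
\item \textbf{POR-PS (posterior sampling):} Draw a model $M_t$ from the posterior and play $\pi^{M_t}$.
\end{itemize}
We bound the regret of both rules uniformly over priors. The minimax theorem then gives an algorithm that needs no prior, and running several copies of it gives a high-probability guarantee.

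\begin{theorem}[Cardinal regret]\label{thm:main}
Let Assumption~\ref{as} hold, and fix any witness sets, $T\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Pi$ be the class of all history-dependent policies. There is an algorithm that, in every model, satisfies with probability at least $1-\delta$
\[
\reg(T)=\tO\Big(\Big(p\sqrt{SA\min\{S,H\}}+\sum\nolimits_{h\in\cH_p}\sqrt{\st_h\,d_h}\Big)\sqrt T\Big).
\]
\item For an arbitrary class $\Pi$, an algorithm that plays only policies in $\Pi$ satisfies the same bound with $S$ in place of $\min\{S,H\}$.
\end{enumerate}
No additive term is omitted from either bound.
\end{theorem}

The proof occupies Appendices~\ref{app:tools}--\ref{app:together}. In case (a), it follows that the uniform mixture of the played policies is $\eps$-optimal once $T\ge\tO(p^2(SA\min\{S,H\}+\max_h\st_hd_h)/\eps^2)$.

\textbf{Challenges:} The kernel has about $S^2A$ parameters and there are doubly exponentially many policies, so both are expensive targets to learn. The ghost has entropy at most $H\log(SA)$, but the learner may almost never follow the same history as the ghost. We therefore match the $j$-th visit of the ghost to $(s,a)$ with the $j$-th visit of the learner to $(s,a)$. Both draw from the same row of $P$. Any disagreement between their predictive distributions then yields information about $Z$. Matching by visit number uses each sample once, so repeated visits cost no further factor of $H$.

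\begin{remark}[Comparison with earlier bounds]
By Remark~\ref{rem:dom}, both parts dominate \eqref{eq:old} for every reward class. The transition term improves by $\sqrt{\max\{S,H\}}$ in (a) and by $\sqrt H$ in (b). For known rewards, (a) is nontrivial after $\tO(SAH)$ episodes. When $H^2\ll S$, the learner has then seen far fewer transitions than $P$ has entries. For arbitrary known rewards with $p=H$, the bound of \citet{lin} is $\tO(H^2\sqrt{SAT}+H^4S^2A^{3/2})$, while ours is at most $\tO(H^{3/2}\sqrt{SAT})$.
\end{remark}

\subsection{Exploiting Structure in the Internal States}\label{sec:examples}

The first example below models a person with an unknown tolerance. It uses thresholds, the standard class separating star number from eluder dimension. The second models a person whose mood follows an unknown automaton. In both, $B=1$ and $\sigma_h(r)=(1+r)/2$.

\begin{proposition}[Exponential separations]\label{prop:ex}\leavevmode
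\begin{itemize}
\item \textbf{Thresholds.} Let $S=1$, $A=2$ and $\cH_p=\{H\}$. Read the actions as a binary number $x(\tau)\in\{0,\dots,2^H-1\}$. Let $\cF$ consist of $f^\theta(\tau)=\frac12\ind\{x(\tau)\le\theta\}+2^{-H-2}x(\tau)$, with $\theta$ in the same range. Then $\st_H=1$ and Theorem~\ref{thm:main} gives regret $\tO(\sqrt{HT})$. For $\theta=0$, POR-UCRL has regret at least $\frac14\min\{T,2^H-1\}$ whenever its confidence sets contain the truth.
\item \textbf{Reward machines.} Let $\cH_p=[H]$. Let $\cF$ consist of all rewards $f_h=r(u_h)$, where $u_h=w(u_{h-1},s_h,a_h)\in[U]$ and $u_0$ is fixed. Both $w$ and $r$ are unknown, and $|r(u)-r(u')|\ge\alpha$ for $u\ne u'$, where $0<\alpha\le2/U$. With $J_h=[h]$, we have $\st_h\lesssim USA/\alpha^2$, and Theorem~\ref{thm:main} gives regret $\tO(HUSA\sqrt{T\log(2U)}/\alpha)$. In contrast, $d_{E,H}\ge A^H$ if $U\ge H+2$ and $T>1/\alpha$.
\end{itemize}
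\end{proposition}

\subsection{Lower Bounds for Both Terms}\label{sec:lower}

\begin{theorem}[The transition term is optimal at every $T$]\label{thm:lbP}
There are absolute constants $c,C>0$ with the following property. Let $A\ge2$, $S\ge C$, $H\ge C\log S$, $p\le H/2$ and $T\ge1$, and let $\Pi$ contain all policies. There is a known reward $f$ such that every algorithm has, for some kernel,
\[
\E\,\reg(T)\ge cBp\min\big\{T,\sqrt{SA\min\{S,H\}\,T}\big\}.
\]
\end{theorem}

For a class $\mathcal G$ of real functions on any set, define stars as in Definition~\ref{def:star}, with $|g(x)-g'(x)|$ in place of $\Delta_h$.

\begin{theorem}[Stars are costly in every class]\label{thm:lbF}
Let $\mathcal G_1,\dots,\mathcal G_k$ be any classes of $[-B,B]$-valued functions, where $\mathcal G_j$ has a star of size $n_j\ge320$ and scale $\eps_j$. There is a PORRL problem with $S=1$ and $H=p=2k$, in which $\cF_{2j-1}$ is $\mathcal G_j$ restricted to part of its domain and $\cF_{2j}$ is a singleton, such that every algorithm has, in some model,
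\[
\E\,\reg(T)\ge c\sum_{j=1}^k\min\{\eps_jT,\ B^2n_j/\eps_j\}
\]
for an absolute constant $c>0$.
\end{theorem}

The $j$-th term equals $B\sqrt{n_jT}$ when $\eps_j=B\sqrt{n_j/T}$. In a convex class a star can be shrunk towards its center, so this scale is available for all large $T$. At that scale, the upper and lower bounds for a largest star differ by $\sqrt{d_h}$ and logarithms.

\section{From Cardinal to Dueling Feedback}\label{sec:duel}

In a duel, the learner runs policies $\pi_t,\pi'_t$ and obtains independent trajectories $\tau,\tau'$. The feedback has means $\sigma_h(\bar f_h(\tau,\tau'))$, where $\bar f_h(\tau,\tau')=f_h(\tau)-f_h(\tau')$. The dueling regret $\reg_D(T)$ is the average of the regrets of the two policy sequences. Let $\bar\st_h,\bar d_h$ be given by Definition~\ref{def:star} for the class of differences $\bar f$, on pairs of trajectories.

\begin{theorem}[Dueling regret]\label{thm:duel}
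If $\Pi$ contains all policies, there is an algorithm that satisfies, in every model,
\[
\E\,\reg_D(T)=\tO\Big(\Big(p\sqrt{SA\min\{S,H\}}+\sum\nolimits_{h\in\cH_p}\sqrt{\bar\st_h\,\bar d_h}\Big)\sqrt T\Big).
\]
\end{theorem}

\section{Conclusions and Future Work}

We have determined the cost of unknown transitions in PORRL at every sample size, up to logarithms, and replaced the eluder dimension by a smaller quantity. The results suggest two lessons for algorithm design.
\begin{itemize}
\item When $H\ll S$, predicting a good trajectory can be much cheaper than estimating the dynamics.
\item A reward model shared across steps lets intermediate feedback expose errors that are exponentially hard to find from one step alone.
\end{itemize}
Three questions remain. Our prior-free algorithm comes from a minimax argument, and an efficient counterpart is open. The reward term is not determined exactly for each class, because of the factor $\sqrt{d_h}$. Finally, we have proved the dueling bound only in expectation.

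\begin{thebibliography}{99}\small
\bibitem[Bubeck et al.(2015)]{bubeck} S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
\bibitem[Chatterji et al.(2021)]{chatterji} N. Chatterji, A. Pacchiano, P. Bartlett, M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021.
\bibitem[Chen(2026)]{chen} Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737.
\bibitem[Cover and Thomas(2006)]{cover} T. Cover, J. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem[Foster et al.(2020)]{foster20} D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.
\bibitem[Foster et al.(2021)]{foster21} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
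\bibitem[Han and Verd\'u(1993)]{han} T. S. Han, S. Verd\'u. Approximation theory of output statistics. IEEE Trans. Inform. Theory, 1993.
\bibitem[Hanneke and Yang(2015)]{hanneke} S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
\bibitem[Kabanov et al.(1986)]{kabanov} Yu. Kabanov, R. Liptser, A. Shiryaev. On the variation distance for probability measures defined on a filtered space. Probab. Theory Related Fields, 1986.
\bibitem[Kausik et al.(2024)]{kausik} C. Kausik, M. Mutti, A. Pacchiano, A. Tewari. A theoretical framework for partially-observed reward states in RLHF. arXiv:2402.03282.
\bibitem[Lattimore and Szepesv\'ari(2019)]{lattimore} T. Lattimore, C. Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
\bibitem[Li and Tsuchiya(2026)]{li} M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
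\bibitem[Lin and Zhang(2024)]{lin} X. Lin, X. Zhang. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381.
\bibitem[Lu and Van Roy(2019)]{lu} X. Lu, B. Van Roy. Information-theoretic confidence bounds for reinforcement learning. NeurIPS, 2019.
\bibitem[Osband et al.(2013)]{osband} I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
\bibitem[Pacchiano et al.(2020)]{pacchiano} A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
\bibitem[Russo and Van Roy(2013)]{russo13} D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem[Russo and Van Roy(2016)]{russo16} D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
\bibitem[Tarbouriech et al.(2023)]{tarbouriech} J. Tarbouriech, T. Lattimore, B. O'Donoghue. Probabilistic inference in reinforcement learning done right. NeurIPS, 2023.
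\bibitem[Wang et al.(2023)]{wang} Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? NeurIPS, 2023.
\bibitem[Zhang et al.(2024)]{zhang} Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
\bibitem[Zhou et al.(2026)]{zhou} R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
\end{thebibliography}

\appendix

\section{Notation and Lemmas}\label{app:tools}

Write $x\wedge y=\min\{x,y\}$, and let $D^2(q,q')=\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2\le2$ be the squared Hellinger distance. We use the standard facts
\[
\TV^2\le D^2\le\KL,\qquad D^2(q,q'')\le2D^2(q,q')+2D^2(q',q'').
\]
Pointwise, $q\le2q'+2(\sqrt q-\sqrt{q'})^2$. Apply this to a product law and a joint law. If $G'$ is a copy of $G$ independent of $X$, and $F$ takes values in $[0,1]$, then
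\begin{equation}\label{eq:com}
\E F(G',X)\le2\E F(G,X)+2I(G;X).
\end{equation}

\subsection{The Bayesian Setup}

\textbf{Finitely many policies.} In Theorem~\ref{thm:main}(a), we may restrict to the finite set of deterministic policies. Every policy is a mixture of these, obtained by drawing an action for each history in advance. In (b), choose a finite subset of $\Pi$ that approximates every policy in $\Pi$ to total variation $1/(HT)$ at every history. This changes the optimal value by at most $2Bp/T$ in every model. So assume that $\Pi$ is finite, and fix an optimal $\pi^M\in\Pi$ for each $M$.

\textbf{Ghost variables.} Draw $M=(P,f)$ from a finitely supported prior. Given $M$, draw $Z\sim P^{\pi^M}$ and one state $Y_{sa}\sim P_{sa}$ for each $(s,a)$, independently of each other and of the interaction. Let $X_t$ be the trajectory of episode $t$, let $O_t$ be $X_t$ together with its feedback, and let $\cD_t=(O_1,\dots,O_{t-1})$. We write $\E_t$ and $I_t$ for expectation and mutual information under the conditional law given $\cD_t$. Let $\mu_t$ and $\nu_t$ be the conditional laws of $Z$ and $X_t$. Then
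\begin{equation}\label{eq:bayes}
\E\,\reg(T)=\sum_{h\in\cH_p}\E\sum_{t=1}^T\big(f_h(Z)-f_h(X_t)\big).
\end{equation}
For any random variable $G$ with at most $N$ values, the chain rule gives
\begin{equation}\label{eq:chain}
\E\sum_{t=1}^TI_t(G;O_t)=I(G;\cD_{T+1})\le\log N.
\end{equation}

\subsection{Comparing Two Trajectory Laws}

Let $\mu,\nu$ be trajectory laws generated by the same policy and by history-dependent transition rules $\mu(\cdot\mid\tau[h])$ and $\nu(\cdot\mid\tau[h])$. For $\tau$ in the support of $\mu$, let $\ell_h=\sqrt{\nu(\tau[h])/\mu(\tau[h])}$, so that $\ell_1=1$. Call a step $h<H$ \emph{live} if $|\ell_k-1|\le\frac12$ for all $k\le h$. Let $L(\tau)$ be the set of live steps, and put
\[
W(\tau)=\sum_{h\in L(\tau)}D_h^2,\qquad D_h=D\big(\mu(\cdot\mid\tau[h]),\nu(\cdot\mid\tau[h])\big).
\]
A live prefix satisfies $\mu(\tau[h])\le4\nu(\tau[h])$. Hence, for nonnegative functions $g_h$,
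\begin{equation}\label{eq:live}
\E_\mu\sum_{h\in L(\tau)}g_h(\tau[h])\le4\,\E_\nu\sum_{h<H}g_h(\tau[h]).
\end{equation}
The next lemma is a stopped variant of the Hellinger-process inequalities of \citet{kabanov}.

\begin{lemma}\label{lem:tv}
$\TV(\mu,\nu)\le8\,\E_\mu\sqrt{1\wedge W}$.
\end{lemma}
\begin{proof}
All expectations are under $\mu$. Let $\theta\le H$ be the first step that is not live, and let $G=1\wedge|\ell_\theta-1|$. We have $(1-\ell_H^2)_+\le2G$. This is immediate if $\theta=H$, and otherwise $G>\frac12$. Thus $\TV(\mu,\nu)=\E(1-\ell_H^2)_+\le2\E G$.

The policy factors cancel in $\ell_{h+1}/\ell_h$. At a live step, this gives $\E[\ell_{h+1}\mid\tau[h]]=\ell_h(1-D_h^2/2)$ and $\E[\ell_{h+1}^2\mid\tau[h]]\le\ell_h^2$. Therefore
\[
\E[(\ell_{h+1}-1)^2\mid\tau[h]]\le(\ell_h-1)^2+\tfrac32D_h^2.
\]
Fix $x\in(0,1)$. Let $\theta_x$ be the first $h<\theta$ with $\sum_{k\le h}D_k^2>x^2$, or $\theta$ if there is none. Since $\tau[h]$ determines $D_h$, this is a stopping time. Summing the last display over $h<\theta_x$ gives $\E(\ell_{\theta_x}-1)^2\le\frac32\E(W\wedge x^2)$. On $\{W\le x^2\}$ we have $\theta_x=\theta$, so
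\[
\Pr(G>x)\le\Pr(W>x^2)+\tfrac32\E\big[1\wedge(W/x^2)\big].
\]
Integrate over $x\in(0,1)$ and use $\int_0^1(1\wedge(w/x^2))\,dx\le2\sqrt{1\wedge w}$. This yields $\E G\le4\E\sqrt{1\wedge W}$.
\end{proof}

\section{Details and Proofs for the Transition Term}

\subsection{Posterior Imitation}

\begin{lemma}[Imitation error]\label{lem:imitate}
Under POR-PI, $\E\sum_t\TV(\mu_t,\nu_t)\lesssim\sqrt{SAHT}\log(eSAT)$.
\end{lemma}
\begin{proof}
If $H=1$, then $\mu_t=\nu_t$. Let $H\ge2$, condition on $\cD_t$, and drop the subscript $t$. The laws $\mu$ and $\nu$ are generated by the same policy, by the definition of POR-PI. Their transition rules are
\[
\mu_h^z=\E\big[P_{s_ha_h}\mid Z[h]=z[h]\big],\qquad \nu_k^x=\E\big[P_{s_ka_k}\mid X[k]=x[k]\big].
\]
Say that step $h<H$ of $\tau$ \emph{occupies the cell} $c_h(\tau)=(s,a,j)$ if it is the $j$-th visit of $\tau$ to $(s,a)$. A trajectory occupies each cell at most once. Let $\nu(c)$ be the probability that $X$ occupies $c$. For $z$ and $x$ in the supports of $\mu$ and $\nu$, define
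\[
\Phi(z,x)=\sum_{h,k<H}\ind\{c_h(z)=c_k(x)\}\,D^2(\mu_h^z,\nu_k^x),\qquad
\Lambda(z)=\sum_x\nu(x)\big(1\wedge\Phi(z,x)\big).
\]

\textbf{Step 1: disagreement on shared cells is information.} On the event $c_h(Z)=c_k(X)=(s,a,j)$, let $q_{hk}=\E[P_{sa}\mid Z[h],X[k]]$. The trajectories $Z$ and $X$ are independent given $M$. So, given $(Z[h],X[k])$, the next state of $Z$ and the next state of $X$ both have law $q_{hk}$.

Fix $h$. Let $X^\circ$ be the prefix of $X$ ending at the step that occupies $c_h(Z)$, or a dummy symbol if there is no such step. This is a function of $(Z[h],X)$. Given $Z[h]$, conditioning on $X^\circ=x[k]$ is the same as conditioning on $X[k]=x[k]$. Dropping the nonnegative contribution of the dummy symbol and using data processing, we get
\[
\E\sum_{k<H}\ind\{c_h(Z)=c_k(X)\}\,\KL(q_{hk}\|\mu_h^Z)\le I(Z[h+1];X^\circ\mid Z[h])\le I(Z[h+1];X\mid Z[h]).
\]
By the chain rule, the sum over $h$ is at most $I(Z;X)$. Exchanging $Z$ and $X$ gives the same bound for the terms $\KL(q_{hk}\|\nu_k^X)$. The triangle inequality through $q_{hk}$ now gives $\E\Phi(Z,X)\le4I(Z;X)$. By \eqref{eq:com},
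\begin{equation}\label{eq:Lambda}
\E_\mu\Lambda\le10\,I(Z;X).
\end{equation}

\textbf{Step 2: $\nu$ is nearly Markov.} Let $\bar P_{sa}=\E P_{sa}$ and $e_k(x)=D^2(\nu_k^x,\bar P_{s_ka_k})$, which depends only on $x[k]$. The variable $Y_{sa}$ has law $\bar P_{sa}$, and its law given $X[k]$ is $\E[P_{sa}\mid X[k]]$. Bounding one term by the sum over all pairs gives $\E e_k(X)\le\sum_{s,a}I(Y_{sa};X[k])$.

When $\nu(c)>0$, let $v(c)$ be the mean of $e_k(X)$ at the step occupying $c$, conditional on $X$ occupying $c$. Then
\begin{equation}\label{eq:xi}
\E\sum_{k<H}v(c_k(X))=\E\sum_{k<H}e_k(X)\le\xi:=H\sum_{s,a}I(Y_{sa};X).
\end{equation}

\textbf{Step 3: a bound along each ghost trajectory.} Fix $z$ in the support of $\mu$, and let $\gamma(z)=\min_{h\in L(z)}\nu(c_h(z))$. Live prefixes have positive $\nu$-probability, so $\gamma(z)>0$. We claim that
\begin{equation}\label{eq:path}
1\wedge W(z)\le\frac{8\Lambda(z)}{\gamma(z)}+\rho(z),\qquad
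\rho(z):=\sum_{h\in L(z)}\big(8v(c_h(z))+2e_h(z)\big).
\end{equation}
This is trivial if $\Lambda(z)>\gamma(z)/2$. Otherwise, the set $\mathcal B=\{x:\Phi(z,x)>1\}$ has $\nu(\mathcal B)\le\gamma(z)/2$. Take a live step $h$ with cell $c=(s,a,j)$. The trajectories outside $\mathcal B$ that occupy $c$ have mass at least $\nu(c)/2$. If such an $x$ occupies $c$ at step $k$, then $D^2(\mu_h^z,\bar P_{sa})\le2D^2(\mu_h^z,\nu_k^x)+2e_k(x)$. Averaging over these $x$ gives
\[
D^2(\mu_h^z,\bar P_{sa})\le\frac4{\gamma(z)}\sum_{x\notin\mathcal B}\nu(x)\sum_{k<H}\ind\{c_k(x)=c\}\,D^2(\mu_h^z,\nu_k^x)+4v(c).
\]
Since $\Phi(z,x)\le1$ outside $\mathcal B$, the first terms sum over live $h$ to at most $4\Lambda(z)/\gamma(z)$. The inequality $D^2(\mu_h^z,\nu_h^z)\le2D^2(\mu_h^z,\bar P_{sa})+2e_h(z)$ proves \eqref{eq:path}. By \eqref{eq:live} and \eqref{eq:xi}, we also have $\E_\mu\rho\le40\xi$.

\textbf{Step 4: rare cells are rarely reached.} Fix $y>0$. For each $(s,a)$, let $c_{sa}$ be the cell $(s,a,j)$ with the least $j$ such that $\nu(s,a,j)\le y$. If $\gamma(z)\le y$, some live step of $z$ occupies one of these $SA$ cells. Indeed, the cells of a pair are occupied in order, and all steps before a live step are live. By \eqref{eq:live},
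\[
\mu(\gamma\le y)\le4\sum_{s,a}\nu(c_{sa})\le4SAy.
\]
For $y_0=1/(SAT)$, it follows that $\mu(\gamma\le y_0)\le4/T$ and
\[
\E_\mu\big[\gamma^{-1}\ind\{\gamma>y_0\}\big]\le1+\int_1^{1/y_0}\frac{4SA}{u}\,du=1+4SA\log(SAT).
\]

\textbf{Step 5: summing over episodes.} Combine Lemma~\ref{lem:tv} with \eqref{eq:Lambda}, \eqref{eq:path}, Step 4 and Cauchy--Schwarz:
\[
\TV(\mu_t,\nu_t)\lesssim\frac1T+\sqrt{SA\log(eSAT)\,I_t(Z;X_t)}+\sqrt{\xi_t}.
\]
By \eqref{eq:chain}, $\E\sum_tI_t(Z;X_t)\le H\log(SA)$ and $\E\sum_t\xi_t\le HSA\log S$. Cauchy--Schwarz over $t$ completes the proof.
\end{proof}

\subsection{Posterior Sampling}

\begin{lemma}[Sampling error]\label{lem:sample}
Under POR-PS, $\E\sum_t\TV(\mu_t,\nu_t)\lesssim S\sqrt{AT}\log(eSAHT)$.
\end{lemma}
\begin{proof}
Let $P_t$ be the sampled kernel and $\pi_t=\pi^{M_t}$. Then $\mu_t=\E_tP_t^{\pi_t}$ and $\nu_t=\E_tP^{\pi_t}$. Convexity and Lemma~\ref{lem:tv} give
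\[
\TV(\mu_t,\nu_t)\le\E_t\TV(P^{\pi_t},P_t^{\pi_t})\le8\,\E_t\Big(1\wedge\sum_{h<H}D^2(P_{s_ha_h},P_{t,s_ha_h})\Big)^{1/2},
\]
where the sum runs along $X_t$.

Let $N_t(s,a)$ count the transitions observed from $(s,a)$ before episode $t$, and let $\hat P_{t,sa}$ be their empirical law. The empirical law $\hat q$ of $n$ independent samples from a law $q$ on $S$ points satisfies $\Pr(\KL(\hat q\|q)>x)\le(n+1)^Se^{-nx}$ \citep[Theorem 11.2.1]{cover}. Set $\beta=S\log(HT+1)+\log(SAHT^2)$. A union bound over pairs and $n\le HT$ shows that, with probability at least $1-1/T$,
\[
N_t(s,a)\,D^2(P_{sa},\hat P_{t,sa})\le\beta\quad\text{for all visited }(s,a).
\]
The same holds for $P_t$, because $(P_t,\cD_t)$ and $(P,\cD_t)$ have the same law. On both events, $D^2(P_{sa},P_{t,sa})\le8\beta/(N_t(s,a)+1)$ for all pairs, including unvisited ones. Hence
\[
\E\sum_t\TV(\mu_t,\nu_t)\lesssim1+\E\sum_t\Big(\beta\sum_{s,a}1\wedge\frac{N_{t+1}(s,a)-N_t(s,a)}{N_t(s,a)+1}\Big)^{1/2}.
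\]
Since $1\wedge x\le2\log(1+x)$, the inner sums total at most $2SA\log(HT+1)$ over all episodes. Apply Cauchy--Schwarz.
\end{proof}

\section{Details and Proofs for the Reward Term}

Fix $h\in\cH_p$. By the definition of $d_h$, there is a set $\mathcal N_h\subseteq\cF$ with at most $e^{d_h}$ elements such that each $f\in\cF$ has a representative $\tilde f\in\mathcal N_h$ with $\max_\tau\Delta_h(f,\tilde f;\tau)\le2/T$.

\begin{lemma}[Decoupling]\label{lem:star}
Fix $f^0\in\cF$ and a trajectory law $\nu$. Let $(f,Z)$ be any finitely supported random pair with $f\in\cF$. Let $\cE$ be an event with $\Pr(\cE,Z=\tau)\le\nu(\tau)$ for all $\tau$. With $Q=\E\sum_\tau\nu(\tau)\Delta_h(f,f^0;\tau)^2$,
\[
\E\big[\ind_\cE\,(f_h(Z)-f_h^0(Z))\big]\le B/T+4(\lceil\log_2T\rceil+1)\sqrt{\st_hQ}.
\]
\end{lemma}
\begin{proof}
Fix $\eps\ge B/T$. Let $q$ be the probability of $\cE_\eps=\cE\cap\{\eps<f_h(Z)-f^0_h(Z)\le2\eps\}$, and suppose $q>0$. Draw $n=2\st_h$ independent pairs $(f^i,\tau_i)$ from the law of $(f,Z)$ given $\cE_\eps$. The law of $f^i$ is at most $\Law(f)/q$, and the law of $\tau_j$ is at most $\nu/q$. So $\E\Delta_h(f^i,f^0;\tau_j)^2\le Q/q^2$ for $i\ne j$.

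Call $i$ bad if $\sum_{j\ne i}\Delta_h(f^i,f^0;\tau_j)^2>\eps^2$. The remaining indices form a star, so at least half of the indices are always bad. Markov's inequality gives $\frac12\le nQ/(q\eps)^2$, that is, $q\eps\le2\sqrt{\st_hQ}$. Now sum the contributions $2\eps q$ over $\eps=2^kB/T$ for $0\le k\le\lceil\log_2T\rceil$. These scales cover all differences in $(B/T,2B]$.
\end{proof}

\begin{lemma}[Reward error]\label{lem:reward}
For either rule,
\[
\E\sum_t\big(f_h(Z)-f_h(X_t)\big)\lesssim\E\sum_t\TV(\mu_t,\nu_t)+\log(2T)\sqrt{\st_hd_hT}.
\]
\end{lemma}
\begin{proof}
Condition on $\cD_t$ and drop $t$. Let $f'$ be an independent posterior copy of $f$, and let $\iota=I(\tilde f;O)$. Decompose
\[
\E[f_h(Z)-f_h(X)]=\underbrace{\E[f_h(Z)-f'_h(Z)]}_{(I)}+\underbrace{\E[f'_h(Z)-f'_h(X)]}_{(II)}+\underbrace{\E[f'_h(X)-f_h(X)]}_{(III)}.
\]
Independence of $f'$ gives $(II)\le2B\,\TV(\mu,\nu)$. The laws of $(\tilde f',X)$ and $(\tilde f,X)$ are within total variation $\sqrt\iota$, so $(III)\le2B\sqrt\iota+4/T$.

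For $(I)$, use an extra coin to define an event $\cE$ of conditional probability $1\wedge(\nu(Z)/\mu(Z))$. Then $\Pr(\cE^c)=\TV(\mu,\nu)$ and $\Pr(\cE,Z=\tau)\le\nu(\tau)$. Apply Lemma~\ref{lem:star} conditionally on $f'$, with $f^0=f'$, and then Jensen's inequality:
\[
(I)\lesssim\TV(\mu,\nu)+\frac1T+\log(2T)\sqrt{\st_h\bar Q},\qquad \bar Q=\E\sum_\tau\nu(\tau)\Delta_h(f,f';\tau)^2.
\]
To bound $\bar Q$, define, for $\tau$ in the support of $\nu$,
\[
g(f,\tau)=\max_{l\in J_h}\big|\sigma_l(f_l(\tau))-\E[o_l\mid X=\tau]\big|\in[0,1].
\]
Then $\Delta_h(f,f';\tau)\le\kappa_2(g(f,\tau)+g(f',\tau))$. Passing to representatives and using \eqref{eq:com}, we obtain
\[
\bar Q\lesssim\E g(\tilde f',X)^2+T^{-2}\lesssim\E g(\tilde f,X)^2+\iota+T^{-2}.
\]
For $l\in J_h$, the mean $\E[o_l\mid\tilde f,X]$ is within $2\kappa_1/T$ of $\sigma_l(\tilde f_l(X))$. Writing $o$ for the feedback vector, it follows that
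\[
g(\tilde f,X)\le2\kappa_1/T+\TV\big(\Law(o\mid\tilde f,X),\Law(o\mid X)\big).
\]
The mean square of the last term is at most $I(\tilde f;o\mid X)\le\iota$. Thus $\bar Q\lesssim\iota+T^{-2}$. Finally, $\E\sum_t\iota_t\le d_h$ by \eqref{eq:chain}, and Cauchy--Schwarz gives the claim.
\end{proof}

\section{Completing the Proof of Theorem~\ref{thm:main}}\label{app:together}

\textbf{Bayesian regret.} In case (a), use POR-PI if $H\le S$ and POR-PS otherwise. In case (b), use POR-PS. By \eqref{eq:bayes} and Lemmas~\ref{lem:imitate}, \ref{lem:sample} and~\ref{lem:reward}, the Bayesian regret is at most a number $R$ of the order claimed in the theorem. This number does not depend on the prior.

\textbf{Removing the prior.} A deterministic algorithm maps each possible $\cD_t$, for $t\le T$, to a policy in the finite class $\Pi$. There are finitely many such algorithms, and for each prior our rule is a mixture of them. Consider any finite set of models. By von Neumann's minimax theorem, some mixture has expected regret at most $R$ in all of these models.

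For each model, the mixtures with expected regret at most $R$ form a closed subset of a compact simplex. We have just shown that these subsets have the finite intersection property. Hence one mixture $\mathsf{Alg}$ has expected regret at most $R$ in every model.

\textbf{Estimating cumulative values.} Take $k=\lceil\log_2(2/\delta)\rceil$ independent copies of $\mathsf{Alg}$. For the analysis, imagine that each runs for $T$ episodes of its own. Let $G_j(n)$ be the total value of the first $n$ policies of copy $j$, and let $\tau_1,\dots,\tau_n$ be their trajectories. Let $\hat f^{(h)}$ minimize $\sum_{i\le n}(\sigma_h(g_h(\tau_i))-o_h^i)^2$ over $g\in\mathcal N_h$. Define $\hat G_j(n)=\sum_h\sum_{i\le n}\hat f^{(h)}_h(\tau_i)$.

Fix $j$, $h$ and $g\in\mathcal N_h$. Put $b_i=\sigma_h(g_h(\tau_i))-\sigma_h(f_h(\tau_i))$ and $\eta_i=o_h^i-\sigma_h(f_h(\tau_i))$. The loss of $g$ exceeds that of $f$ by $\sum_i(b_i^2-2b_i\eta_i)$. By Hoeffding's lemma, both processes $\exp(\sum_{i\le n}(\pm2b_i\eta_i-b_i^2/2))$ are supermartingales. Set $\lambda_h=d_h+\log(8kp/\delta)$. Ville's inequality and a union bound show that, with probability at least $1-\delta/4$, every such excess loss lies in
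\[
\Big[\tfrac12\sum\nolimits_{i\le n}b_i^2-\lambda_h,\ \ \tfrac32\sum\nolimits_{i\le n}b_i^2+\lambda_h\Big].
\]
Comparing the minimizer with $\tilde f$ shows that the minimizer has $\sum_ib_i^2\lesssim\lambda_h$. Therefore $|\sum_{i\le n}(\hat f^{(h)}_h-f_h)(\tau_i)|\lesssim\sqrt{\lambda_hT}$. The Azuma--Hoeffding inequality bounds the difference between realized rewards and values. Together, these give a deterministic $\zeta=\tO(\sum_h\sqrt{d_hT})$ such that, with probability at least $1-\delta/2$,
\[
|\hat G_j(n)-G_j(n)|\le\zeta\quad\text{for all }j\le k,\ n\le T.
\]

\textbf{Eliminating bad copies.} This step is in the spirit of regret balancing \citep{pacchiano}. In round $n$, each active copy plays its $n$-th episode. We then discard each copy whose $\hat G_j(n)$ is more than $2R+2\zeta$ below the largest active estimate. We stop after $T$ episodes in total.

Regret is nonnegative in each episode. By Markov's inequality and independence, with probability at least $1-\delta/2$ some copy has regret at most $2R$ over all its $T$ episodes. Suppose that this event and the estimation event both hold. Let $V^\star$ be the optimal value. The good copy has estimate at least $nV^\star-2R-\zeta$, and every estimate is at most $nV^\star+\zeta$. So the good copy is never discarded. Any copy that survives round $n$ therefore has $G_j(n)\ge nV^\star-4R-4\zeta$. Each copy plays at most once after the last round it survives, so the total regret is at most $k(4R+4\zeta+2Bp)$. \qed

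\section{Computing Dimensions for the Examples}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\textbf{Thresholds.} Differences between members of $\cF$ take values in $\{0,\pm\frac12\}$, so a star has $\eps<\frac12$. Suppose it has two points $x_1\le x_2$, with thresholds $\theta_1,\theta_2$ and center $\theta_0$. Then $\theta_0<x_1\le x_2\le\theta_2$. So $f^{\theta_2}-f^{\theta_0}$ equals $\frac12$ at $x_1$, which violates Definition~\ref{def:star}. Hence $\st_H=1$. Also $d_H\le H$, since $|\cF|=2^H$.

POR-UCRL plays a policy with the largest value over its confidence set, and membership in that set depends only on a function's values at the trajectories played so far. The unique best trajectory for $f^\theta$ is $x=\theta$, and its value increases with $\theta$. So POR-UCRL plays the largest threshold in its set. We show by induction that it plays $x_t\ge2^H-t$ for $t<2^H$. All earlier plays exceed $2^H-t$, and at those points the threshold $2^H-t$ agrees with the true threshold $0$. It is therefore in the confidence set, which proves the claim. Each such episode earns less than $\frac14$, while the optimal value is $\frac12$.

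\textbf{Reward machines.} Consider a star of size $n$ and scale $\eps<2$ at step $h$. Write $r^i$ and $u_l^i$ for the reward map and internal states of machine $i$. The \emph{edge} of a trajectory at step $l$ is $(u^0_{l-1},s_l,a_l)$, with a special symbol in place of $u_0$ when $l=1$. There are at most $(U+1)SA$ edges.

Fix $i$, and call $j\ne i$ \emph{close} if $\Delta_h(f^i,f^0;\tau_j)<\alpha/2$. At most $16/\alpha^2$ indices $j\ne i$ are not close. At steps $1\le l\le h$ of a close trajectory, we have $u_l^i=\psi(u_l^0)$. Here $\psi(u)$ is the state with $|r^i(\psi(u))-r^0(u)|<\alpha/2$, which is unique by separation.

Suppose every edge of $\tau_i[h]$ occurs in some close $\tau_j[h]$. We claim that, for each $1\le l\le h$, the pair $(u_l^0,u_l^i)$ along $\tau_i$ also occurs at one of the steps $1,\dots,h$ of a close trajectory. For $l=1$, take a close trajectory with the same first edge. For $l>1$, take an occurrence of the edge $(u^0_{l-1},s_l,a_l)$ on a close trajectory. Just before that occurrence, machine $i$ is in state $\psi(u^0_{l-1})$. By induction, it is in that state on $\tau_i$ too. Each machine thus makes the same move on both trajectories, which proves the claim. At $l=h$, the claim gives $|f^i_h(\tau_i)-f^0_h(\tau_i)|\le\Delta_h(f^i,f^0;\tau_j)\le\eps$ for some $j\ne i$, a contradiction.

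So each $\tau_i[h]$ contains an edge that occurs in at most $1+16/\alpha^2$ of the $n$ prefixes. It follows that $n\le(U+1)SA(1+16/\alpha^2)$. Counting the maps $w$ and discretizing $r$ gives $d_h\lesssim USA\log(2UT)$, and the regret bound follows.

Finally, let $U\ge H+2$ and fix an admissible $r$. For each action sequence, some machine ends in the highest-reward state on that sequence and in an absorbing lowest-reward state on all others. Compare it with a machine that always ends in the lowest-reward state. Their difference at step $H$ is at least $\alpha>1/T$ on that sequence and zero on the others. This gives an eluder sequence of length $A^H$.
\end{proof}

\section{Proofs for the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lbP}}

We hide a good arm by the soft-covering argument of \citet{han}. \citet{chen} uses a related mechanism, hiding which coordinate of an arm is biased, for Markovian rewards.

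\textbf{The instances.} Let $m=\lfloor\min\{S,H\}/8\rfloor$, which is large when $C$ is large. Let $n_0$ be the largest power of two not exceeding $S/8$, and let $K=n_0A\ge20$. Set
\[
n=\lfloor10T/K\rfloor,\qquad\eps=1\wedge\sqrt{10^{-4}mK/T},\qquad\text{so that }n\eps^2\le10^{-3}m.
\]
The agent first crosses a chain of $m$ states. Its actions write a word $z\in\{\pm1\}^m$, where action $1$ means $+1$ and all others mean $-1$. It then descends a binary tree with $n_0$ leaves, and its action at the leaf selects one of $K$ arms. Arm $k$ has a parameter $\theta_k\in\{\pm1\}^m$. It leads to the absorbing state $(i,b)\in[m]\times\{\pm1\}$ with probability $(1+\eps b\theta_{k,i})/(2m)$.

This uses at most $3m+2n_0\le S$ states, and absorption occurs by step $m+\log_2n_0+2\le H/2$. At each of the last $p$ steps, the reward is $B\ind\{z\in\mathcal C\}z_ib$, for a known code $\mathcal C$ chosen below. The value of the choice $(z,k)$ is $Bp\eps\ind\{z\in\mathcal C\}\langle z,\theta_k\rangle/m$.

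\textbf{The code.} Let $Q_\theta$ be the law of $n$ outputs of an arm with parameter $\theta$, and let $\bar Q$ be its average over uniform $\theta$. For uniform $\theta$ and $y\sim Q_\theta$, the mean of $\log(Q_\theta(y)/\bar Q(y))$ is $I(\theta;y)$. This is at most $n\eps^2$, since one output has divergence at most $\eps^2$ from the uniform law. The negative part of the logarithm has mean at most $1$. So the logarithm exceeds $\lambda=m/32$ with probability at most $(n\eps^2+1)/\lambda$.

Let $\mathcal C$ be a list of $N=\lfloor e^{m/16}\rfloor$ independent uniform words, and let $Q_{\mathcal C}$ be the average of $Q_\theta$ over the list. Split $Q_\theta$ into $Q_\theta\ind\{Q_\theta\le e^\lambda\bar Q\}$ and a remainder. At each $y$, the first part has variance at most $e^\lambda\bar Q(y)^2$ over $\theta$. The remainder has expected mass at most $(n\eps^2+1)/\lambda$. For large $m$, therefore,
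\[
\E\,\TV(Q_{\mathcal C},\bar Q)\le\sqrt{e^\lambda/N}+(n\eps^2+1)/\lambda\le1/20.
\]
Fix a list that attains this bound. Call an arm \emph{planted} if its parameter is uniform on the list. Call it \emph{null} if its parameter is uniform conditional on $\max_{z\in\mathcal C}\langle z,\theta\rangle\le m/2$. By Hoeffding's inequality, this conditioning removes mass at most $Ne^{-m/8}\le1/20$. So the laws of $n$ outputs from a planted arm and from a null arm are within total variation $1/10$.

\textbf{The regret.} Suppose all arms are independently null. Some arm $k$ is pulled at most $T/K$ times in expectation, and hence at most $n$ times with probability at least $9/10$. This event depends on arm $k$ only through its first $n$ outputs. It therefore has probability at least $4/5$ when arm $k$ is planted instead. In that case the optimal value is $Bp\eps$, and each episode on another arm loses at least $Bp\eps/2$. Since $n\le T/2$, the expected regret is at least $Bp\eps T/5$ on average over the parameters. The theorem follows from $K\ge SA/16$ and $m\ge\min\{S,H\}/16$. \qed

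\subsection{Proof of Theorem~\ref{thm:lbF}}

Consider one class, with star $g^0,\dots,g^n$ and $x_1,\dots,x_n$ at scale $\eps<2B$. Let $b_{il}=g^i(x_l)-g^0(x_l)$. Each row has $\sum_lb_{il}^2\le5\eps^2$. So $n'\ge n/2\ge160$ of the indices $l$ satisfy $\sum_ib_{il}^2\le10\eps^2$. Keep only these points and the corresponding functions $g^l$.

For class $j$, let the action at step $2j-1$ select a kept point $x_l$, with surplus actions repeating a point. The reward at that step is $g(x_l)$ for the unknown $g\in\mathcal G_j$. The known reward at step $2j$ is $-g^0(x_l)$. Use the link $\sigma(r)=\frac12+\frac r{4B}$. Draw $g$ uniformly from the kept functions, independently for each $j$. Regret is the sum of the regrets of the blocks, and each block is independent of the parameters of the others. It thus suffices to treat one block as a bandit problem with a randomized learner.

Let $T'=T\wedge\lfloor B^2n'/(30\eps^2)\rfloor$, noting that the quantity inside the floor exceeds $1$. Let $\Pr_i$ and $\E_i$ refer to the first $T'$ episodes under $g^i$. All feedback means lie in $[\frac14,\frac34]$, so a pull of $x_l$ contributes at most $b_{il}^2/(3B^2)$ to $\KL(\Pr_0\|\Pr_i)$. The average of this divergence over kept $i$ is at most $10\eps^2T'/(3B^2n')\le1/9$. By Pinsker's inequality, the average total variation is at most $1/4$.

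Let $T_i$ count the pulls, among the first $T'$, of points $x_l$ with $b_{il}>\eps/2$. Each kept point qualifies for at most $40$ indices $i$. So the average of $\E_0T_i$ is at most $40T'/n'\le T'/4$, and the average of $\E_iT_i$ is at most $T'/2$. Every other pull loses at least $\eps/2$ under $g^i$. The average regret is therefore at least $\eps T'/4$, as required. \qed

\section{Proof for Dueling Feedback}

\begin{proof}[Proof of Theorem~\ref{thm:duel}]
Apply the same rule twice, independently, in each episode. Call the trajectories $X_t,X_t'$, and include both in $O_t$. By symmetry, the Bayesian dueling regret equals
\[
\sum_{h\in\cH_p}\E\sum_t\big(\bar f_h(Z,X'_t)-\bar f_h(X_t,X'_t)\big).
\]
The proof of Lemma~\ref{lem:reward} treats each episode separately, allows $Z$ to be any random point of a finite domain, and uses feedback only at $X$. It therefore applies to $\bar f$, with $(Z,X_t')$ and $(X_t,X_t')$ in these two roles. It remains to bound $\E\sum_t\omega_t$, where $\omega_t$ is the total variation distance between the laws of these two pairs given $\cD_t$.

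Under POR-PI, comparing each pair with the product of its marginals gives
\[
\omega_t\le\sqrt{I_t(Z;X_t')}+\TV(\mu_t,\nu_t)+\sqrt{I_t(X_t;X_t')}.
\]
Given its history, an action of $X_t$ is independent of $X_t'$. Given $(M,X_t[k],X_t')$, the next state of $X_t$ has the same law as $Y_{s_ka_k}$. The chain rule thus gives
\[
I_t(X_t;X_t')\le\sum_{k<H}\sum_{s,a}I_t(Y_{sa};X_t'\mid X_t[k])\le H\sum_{s,a}I_t(Y_{sa};O_t).
\]
The proof of Lemma~\ref{lem:imitate} is unchanged, so with \eqref{eq:chain} we get $\E\sum_t\omega_t=\tO(\sqrt{SAHT})$.

Under POR-PS, let $P_t$ be the kernel sampled with $\pi_t$. The two pairs have laws $\E_t[P_t^{\pi_t}\otimes P_t^{\pi'_t}]$ and $\E_t[P^{\pi_t}\otimes P^{\pi'_t}]$. Hence
\[
\omega_t\le\E_t\big[\TV(P^{\pi_t},P_t^{\pi_t})+\TV(P^{\pi'_t},P_t^{\pi'_t})\big].
\]
The proof of Lemma~\ref{lem:sample} bounds both terms, with counts that include both trajectories and with $2T$ in place of $T$. This gives $\E\sum_t\omega_t=\tO(S\sqrt{AT})$.

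Use the better rule, and remove the prior by the minimax argument of Appendix~\ref{app:together}.
\end{proof}

\end{document}
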